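# A short proof of the O(nB²) bound for the local access telecommunication network expansion problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local access telecommunication network expansion problem asks for a cheapest contiguous, non-bifurcated routing of non-negative integer demands to concentrators in a tree, where every node and edge has an arbitrary cost depending on its own load. Flippo, Kolen, Koster and van de Leensel proved that it can be solved in $O(n(m+p)B+nB^2)$ time and $O(nB)$ space. Here $n$ is the size of the tree, $B$ bounds the concentrator loads, and one concentrator or cable cost can be evaluated in time $O(m)$ or $O(p)$, respectively, within the same space. We give a short, self-contained proof of this theorem. Treating the load of a concentrator as a negative demand embeds the problem in a class that is closed under the deletion of a leaf. One exact recurrence then suffices.

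*Keywords:* Dynamic programming; Telecommunication networks; Tree partitioning

## 1. Introduction

A local access network is a tree that carries the traffic of its users to a switching center at the root. When traffic grows, the operator can enlarge cables or place concentrators, which collect traffic and pass it to the center without using cable capacity. Finding the cheapest combination is the local access telecommunication network expansion problem (LATNEP).

Balakrishnan et al. [2] attacked this NP-hard problem by Lagrangian relaxation, and Cho and Shaw [4] by column generation. Flippo et al. [6] gave an exact pseudo-polynomial algorithm for arbitrary node and edge costs. Their main result [6, Theorem 4.2] is the subject of this paper.

The proof in [6] uses two families of subproblems. Each subproblem minimizes the cost of a subtree over feasible plans for the *whole* network. It can therefore be infeasible for reasons outside the subtree, which a bottom-up computation cannot detect. As a result, the recurrences hold in general only as inequalities, and the computed values may differ from the defined ones. Four propositions are needed, followed by a separate induction that splices feasible solutions together to reconcile the two sets of values. The proofs of the two recurrences and the splicing construction are deferred to the memorandum [5]. We know of no other proof of the theorem.

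In this paper we avoid those subproblems. Each node receives a *charge* in $\mathbb Z^2$, which records its demand minus its concentrator load, and whether it holds a concentrator. A plan is then a partition of the tree into subtrees of total charge $(0,1)$. Deleting a leaf turns such a partitioning problem into a smaller one with the same optimal value. Since the tables are simply the input of the smaller problem, there is nothing to reconcile, and the direction of traffic plays no part in the recurrence.

The contribution is the proof. The algorithm it yields is that of [6] in different notation, as we verify in Section 4. The tools also have precedents:

- Merging the children of a node one at a time goes back to Lukes [11] and Johnson and Niemi [9], and eliminating variables one at a time is classical [3].
- Partitions of a tree into subtrees with one supply node each are studied by Ito et al. [8] and Kawabata and Nishizeki [10].
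- Hajiaghayi et al. [7, Section 4.2] index a tree dynamic program by the total signed charge of a component, with charges fixed in the input. Adamczyk et al. [1, Section 4.1] index one by the signed flow on an edge.

No result from these works, or from [5,6], is used in our proof.

Section 2 defines LATNEP. Section 3 introduces charges and proves the recurrence. Section 4 contains the algorithm and the theorem, and Section 5 closes with some remarks.

## 2. Problem description

Let $T$ be a tree with nodes $0,\dots,n$ and root $0$. For $v\ne0$, *edge $v$* joins $v$ to its parent. We write $T_v$ for the set consisting of $v$ and its descendants. We are given a positive integer $B$, integer demands $r_v\ge0$, and cost functions
$$K_v,\ L_v:\{0,\dots,B\}\to\mathbb R\cup\{\infty\}$$
for the nodes and the edges, respectively. Zero demands are allowed, and the costs need not be monotone or vanish at zero.

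A *plan* gives each node one *home* node and sends its entire demand there along the tree. Let $k_w$ be the total demand whose home is $w$, and let $\ell_v$ be the total demand that crosses edge $v$. A plan must satisfy three conditions:

1. The root is its own home.
2. (Contiguity) If $w$ is the home of $u$, then $w$ is the home of every node on the path from $u$ to $w$, including $w$.
3. $k_w\le B$ for all $w$.

A node that is its own home is called a *concentrator*. LATNEP asks for a plan minimizing
$$\sum_v K_v(k_v)+\sum_{v\ne0}L_v(\ell_v). \tag{1}$$
This is the model (1)–(8) of [6]. We assume $r_v\le B$ for all $v$, since otherwise no plan exists.

If some edges of a tree are *cut*, we call the resulting components *parts*. By contiguity, the nodes with home $w$ form a subtree containing $w$. Conversely, sending all nodes of a subtree to one of its nodes respects contiguity. Hence **a plan is a set of cut edges together with one concentrator in each part**, such that the root is a concentrator and each part has demand at most $B$.

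## 3. A parametrization for LATNEP

### 3.1. Defining the charge problem

A *charge* is an element of
$$S=\{(t,0): t=0,\dots,B\}\ \cup\ \{(-s,1): s=0,\dots,B\}.$$
Charges are added as vectors. Informally, $(t,0)$ stands for $t$ units of demand that need a concentrator, and $(-s,1)$ for a concentrator that expects $s$ more units.

An instance of the *charge problem* consists of a rooted tree, edge costs $L_v$ as above, and an arbitrary *table* $F_v:S\to\mathbb R\cup\{\infty\}$ for each node. A *solution* chooses a charge $q_v=(t_v,j_v)\in S$ for each node, and a set of cut edges, such that every part has total charge $(0,1)$. Writing $t(U)=\sum_{u\in U}t_u$, its cost is
$$\sum_v F_v(q_v)+\sum_{v\ne0}L_v\bigl(|t(T_v)|\bigr). \tag{2}$$

**Proposition 3.1.** *Let $P$ be a part of a solution.*

(i) *The total charge of every subset of $P$ lies in $S$.*

(ii) *If $v\in P$ and $v\neq 0$, then $t(T_v)=t(P\cap T_v)$. In particular $|t(T_v)|\le B$, so (2) is well defined.*

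**Proof.** Exactly one node of $P$ has a charge of the form $(-s,1)$. The others have charges $(t,0)$ with $t\ge0$, and these values $t$ sum to $s\le B$. This gives (i). Any other part avoids $v$, so it lies inside $T_v$ or is disjoint from it. In both cases it contributes $0$ to $t(T_v)$, which gives (ii). □

### 3.2. Relation between plans and solutions

Given an instance of LATNEP, keep its tree and edge costs and put
$$F_v(r_v-k,\,1)=K_v(k)\quad(r_v\le k\le B),\qquad\quad F_v(r_v,\,0)=K_v(0)\quad(v\ne0). \tag{3}$$
All other entries are $\infty$.

**Proposition 3.2.** *For the tables (3), the solutions of finite cost correspond one-to-one to the plans of finite cost, and corresponding costs are equal.*

**Proof.** Given a plan, keep its cut edges. Assign the charge $(r_w-k_w,1)$ to each concentrator $w$, and the charge $(r_v,0)$ to every other node $v$. Each part then has total charge $(0,1)$.

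Conversely, a solution of finite cost uses only the charges listed in (3). The second coordinate of the total $(0,1)$ says that each part has exactly one node $w$ with a charge $(r_w-k,1)$. The first coordinate says that $k$ equals the demand of the part, which is therefore at most $B$. The root is such a node, because all entries $F_0(t,0)$ are infinite. So the solution comes from exactly one plan.

The node costs in (1) and (2) agree by (3). Now consider edge $v$. Let $P$ be the part containing $v$, and let $w$ be its concentrator. Only demand of $P$ can cross this edge.

- If $w\notin T_v$, then $\ell_v$ is the demand of $P\cap T_v$, which is $t(P\cap T_v)$.
- If $w\in T_v$, then $\ell_v$ is the demand of $P\setminus T_v$, which is $t(P\setminus T_v)=-t(P\cap T_v)$.

By Proposition 3.1(ii), $\ell_v=|t(T_v)|$ in both cases. □

### 3.3. Relation between successive instances

Take any instance $I$ of the charge problem, and a leaf $v\ne0$ with parent $u$. Since $T_v=\{v\}$, the leaf and its edge contribute $G(q_v)$ to (2), where
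$$G(t,j)=F_v(t,j)+L_v(|t|).$$
Let $I'$ be obtained from $I$ by deleting $v$ and replacing $F_u$ with
$$F'_u(q)=\min\Bigl\{\,F_u(q)+G(0,1),\ \ \min_{a,b\in S,\ a+b=q}\bigl[F_u(a)+G(b)\bigr]\Bigr\}\qquad(q\in S). \tag{4}$$

**Proposition 3.3.** *The instances $I$ and $I'$ have the same optimal value. Every solution of $I'$ extends to a solution of $I$ of equal cost, in constant time if a minimizer in (4) is known.*

**Proof.** We *fold* a solution of $I$ by deleting $v$ and giving $u$ a new charge $q'_u$. If edge $v$ is cut, which forces $q_v=(0,1)$, put $q'_u=q_u$. Otherwise put $q'_u=q_u+q_v$, which lies in $S$ by Proposition 3.1(i). Every remaining part keeps its total charge, so the result is a solution of $I'$.

In both cases the first coordinate of $q'_u$ is $t_u+t_v$. For $w\ne v$, the set $T_w$ contained $v$ if and only if it contains $u$, so $t(T_w)$ is unchanged. Thus the only change in (2) is that $F_u(q_u)+G(q_v)$ is replaced by $F'_u(q'_u)$. The former is one of the terms in the minimum defining the latter. Hence folding does not increase the cost.

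Conversely, take a solution of $I'$ in which $u$ has charge $q$, and choose a term attaining the minimum in (4). If it is the first term, cut edge $v$ and put $(q_u,q_v)=(q,(0,1))$. Otherwise leave edge $v$ uncut and put $(q_u,q_v)=(a,b)$. This is a solution of $I$ that folds to the given one. By the choice of the term, the two costs are equal. □

## 4. An O(nB²) dynamic programming algorithm for LATNEP

The algorithm applies (4) until only the root is left.

> **LEAF DELETION ALGORITHM FOR LATNEP**
>
> 1. Tabulate the functions $L_v$ and the tables (3).
> 2. While the tree has an edge, choose any leaf $v\ne0$, with parent $u$. Compute $F'_u$ by (4), recording a minimizer for each entry. Delete $v$ and set $F_u:=F'_u$.
> 3. The optimal value is $F_0(0,1)$. If it is finite, give the root the charge $(0,1)$ and restore the leaves in reverse order, as in Proposition 3.3. Return the plan given by Proposition 3.2.

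As in [6], an arithmetic operation takes unit time and a number takes unit space.

**Theorem 4.1** (Flippo et al. [6, Theorem 4.2]). *Suppose that each value $K_v(k)$ with $k=0$ or $r_v\le k\le B$ can be computed in $O(m)$ time, and each value $L_v(\ell)$ with $0\le\ell\le B$ in $O(p)$ time, each within $O(nB)$ space. Then the algorithm finds an optimal plan, or reports that no plan has finite cost, in $O(n(m+p)B+nB^2)$ time and $O(nB)$ space. If $m=O(B)$ and $p=O(1)$, as holds for the cost structures of [2,4], the time is $O(nB^2)$.*

**Proof.** By Proposition 3.2, the initial instance has the same optimal value as LATNEP. By Proposition 3.3, each deletion preserves that value. The final instance consists of the root alone, and its only solution is $q_0=(0,1)$. Hence the optimal value is $F_0(0,1)$, and by the same two propositions Step 3 returns a plan of this cost whenever it is finite.

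Step 1 takes $O(n(m+p)B)$ time. Each of the $n$ deletions examines at most $|S|^2=O(B^2)$ pairs $(a,b)$, and Step 3 takes $O(n)$ time. The tables and recorded minimizers occupy $O(B)$ space per node, and the space for evaluating costs is reused.

The last assertion is checked as in [6]. In [2,4], a cable costs nothing up to its existing capacity, and a fixed amount plus a linear term beyond it, so $p=O(1)$. In [2], the concentrator cost is concave and piecewise linear with integer breakpoints, hence a minimum of at most $B$ affine functions. In [4], the variable cost does not depend on the concentrator type, so only the cheapest type of each capacity up to $B$ matters. In both cases $m=O(B)$. □

**Remark.** The same proof validates the algorithm as formulated in [6]. Process the nodes from the bottom up, and at each node $v$ delete its children in their given order. After $i$ children have been deleted, $F_v(-s,1)$ and $F_v(r,0)$ are the computed values $g^c(v,i,s)$ and $h^c(v,i,r)$ of [6]. Indeed, (3) is the initialization used there, and writing out (4) gives exactly the following terms.

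| Entry | Edge to child | Charge of $v$ | Charge of child | Equation in [6] |
|---|---|---|---|---|
| $(-s,1)$ | uncut | $(x,0)$ | $(-s-x,1)$ | (20) |
| $(-s,1)$ | uncut | $(-s-x,1)$ | $(x,0)$ | (21) |
| $(-s,1)$ | cut | $(-s,1)$ | $(0,1)$ | (22) |
| $(r,0)$ | uncut | $(r-x,0)$ | $(x,0)$ | (24) |
| $(r,0)$ | cut | $(r,0)$ | $(0,1)$ | (25) |

In the last two rows the term for $v$ is read as an $h$-value, since $v$ homes outside its subtree. The index ranges in [6] omit only infinite terms. This is because $F_v(r,0)<\infty$ implies $r\ge r_v$, and $F_v(-s,1)<\infty$ implies $s\le B-r_v$. Both properties hold in (3) and are preserved by (4).

## 5. Concluding remarks

The proof rests on letting each concentrator declare its load in advance. Its cost can then be paid at once, and the single equation "total charge $(0,1)$" checks both the declared load and the number of concentrators in a part. At an intermediate stage a table may contain a finite entry that the rest of the tree cannot complete. Such an entry needs no separate treatment, since no solution of the current instance uses it.

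The bounds obtained are those of [6]. Because the algorithm is the same, we have not repeated the computational experiments reported there.

## References

[1] M. Adamczyk, J. Byrka, J. Marcinkowski, S.M. Meesum, M. Włodarczyk, Constant factor FPT approximation for capacitated k-median, arXiv:1809.05791, 2018.

[2] A. Balakrishnan, T.L. Magnanti, R.T. Wong, A decomposition algorithm for local access telecommunications network expansion planning, Operations Research 43 (1995) 58–76.

[3] U. Bertelè, F. Brioschi, Nonserial Dynamic Programming, Academic Press, New York, 1972.

[4] G. Cho, D.X. Shaw, Limited column generation for local access telecommunication network design, working paper, Purdue University; cited here as described in [6].

[5] O.E. Flippo, A.W.J. Kolen, A.M.C.A. Koster, R.L.M.J. van de Leensel, A dynamic programming algorithm for the local access network expansion problem, Research Memorandum 96/027, Maastricht University, 1996.

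[6] O.E. Flippo, A.W.J. Kolen, A.M.C.A. Koster, R.L.M.J. van de Leensel, A dynamic programming algorithm for the local access telecommunication network expansion problem, European Journal of Operational Research 127 (2000) 189–202.

[7] M. Hajiaghayi, R. Khandekar, G. Kortsarz, Z. Nutov, Combinatorial algorithms for capacitated network design, arXiv:1108.1176, 2011.

[8] T. Ito, X. Zhou, T. Nishizeki, Partitioning trees of supply and demand, International Journal of Foundations of Computer Science 16 (2005) 803–827.

[9] D.S. Johnson, K.A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Mathematics of Operations Research 8 (1983) 1–14.

[10] M. Kawabata, T. Nishizeki, Partitioning trees with supply, demand and edge-capacity, IEICE Transactions on Fundamentals E96-A (2013) 1036–1043.

[11] J.A. Lukes, Efficient algorithm for the partitioning of trees, IBM Journal of Research and Development 18 (1974) 217–224.
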